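# What Does Tracking Cost Without Gradients? The Minimax Dynamic Regret of Convex Bandits Under a Movement Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only the value of its loss must move for two reasons: to follow the comparator and to find it. We determine the minimax dynamic regret of adversarial bandit convex optimization when the learner may travel a total distance of at most $S$. Take any compact convex subset of $\mathbb R^d$ of diameter $D$, bounded $G$-Lipschitz convex losses fixed in advance, and any comparator path length $P\in[D,DT]$. Up to factors polynomial in $d$ and $\log T$, the minimax regret is

$$
GDT\,\min\Big\{1,\ \Big(\frac{P}{DT}\Big)^{1/3}+\sqrt{\frac PS}\Big\}
\qquad\text{for every } S>0 .
$$

Batching the known unbudgeted algorithms gives only $(P/S)^{1/3}$ in place of $\sqrt{P/S}$. It follows that a budget of $P^{1/3}(DT)^{2/3}$ already attains the unconstrained rate, and that neither a fixed movement price nor bounded memory changes that rate. The algorithm shuttles between two points along an axis of an ellipsoid, switching more often along shorter axes. The ellipsoid is fitted to a work function by a fixed-point argument. We also show that the losses must be fixed in advance: already in the plane, an adaptive adversary prevents any decay faster than $S^{-4/9}$, up to logarithms.

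## 1 Introduction

In online convex optimization, dynamic regret scores the actions $x_t$ against a sequence $u_t$ whose total travel is at most $P$ [2]. With gradient feedback and unrestricted motion, the optimal rate is known [3]. Patel [1] recently capped the learner's own travel at $S$. That paper shows that regret is linear when $S$ is a small multiple of $P$, and that gradient descent attains $O(G\sqrt{DPT}+GDT\,P/S)$ for $P\ge D$. It assumes gradient feedback and lists this among its limitations.

A system that rations its reconfigurations often observes only the cost of the configuration it is running. Its budget must then pay for information as well. While the learner stands still, a drifting additive offset hides the slope of the loss completely. It learns where to go only by moving.

The usual way to limit movement is to hold each action for a batch of rounds [10]. Set $D=G=1$ and aim for average regret $\varepsilon$. The comparator can make $P/\varepsilon$ jumps of length $\varepsilon$, and locating each jump takes about $\varepsilon^{-2}$ moves. If each move can cross the domain, the bill is $P/\varepsilon^3$. To do better, the learner has to locate short jumps with short moves. It must do so at all scales at once, and with different scales in different directions.

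Theorem 1 shows that this is possible on every convex domain. A budget of order $P/\varepsilon^2$ suffices, and it is also necessary. Corollary 2 gives the optimal rates with movement prices and with memory. Theorem 3 shows that adaptive adversaries obey a different law. The appendices contain the algorithm, related work, limitations and all proofs.

## 2 Problem Setup

**Protocol.** The decision set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $D>0$ in the Euclidean norm $\|\cdot\|$. A loss $f:\mathcal K\to\mathbb R$ is *admissible* if it is convex, $G$-Lipschitz, and satisfies $|f|\le GD$. Some bound on the values is needed, since unbounded offsets would mask all feedback. The adversary fixes admissible losses $f_1,\dots,f_T$ before play begins. In round $t$ the learner, which may randomize, picks $x_t\in\mathcal K$ and observes only the number $y_t=f_t(x_t)$.

**Comparator and path length.** The comparator is any sequence $u_1,\dots,u_T\in\mathcal K$ with $\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$. As in [1], we take $D\le P\le DT$.

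**Dynamic regret and movement budget.** Write

$$
\mathrm{Reg}=\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],\qquad
\mathrm{SC}=\sum_{t=2}^T\|x_t-x_{t-1}\| .
$$

A learner is *budget-feasible* if $\mathrm{SC}\le S$ for all admissible losses and all values of its random seed. It is told $\mathcal K,G,T,P$ and $S$.

**Unconstrained benchmark.** Throughout, $\Lambda=\log_2(2T)$, the letters $c,C$ denote universal positive constants, and $\tilde O,\tilde\Theta$ hide factors polynomial in $d$ and $\Lambda$. With no budget, Liu et al. [5] obtain regret $\tilde O(P^{1/3}T^{2/3})$ for a fixed domain and Lipschitz constant. Running their algorithm on the averages of $S/D\le T$ batches gives $\tilde O(T(P/S)^{1/3})$.

**The budgeted problem.** We seek the smallest worst-case value of $\mathbb E\,\mathrm{Reg}$ among budget-feasible learners.

## 3 The Budget–Regret Law for Bandit Feedback

The answer is governed by

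$$
\rho=\min\Big\{1,\ \max\Big\{\Big(\frac P{DT}\Big)^{1/3},\ \Big(\frac PS\Big)^{1/2}\Big\}\Big\}.
$$

**Theorem 1 (Minimax dynamic regret under a movement budget).** Let $\mathcal K\subset\mathbb R^d$ be any compact convex set of diameter $D$. Let $D\le P\le DT$ and $S>0$.

1. **(Impossibility.)** For every budget-feasible learner there are admissible losses, and minimizers $u_t\in\arg\min f_t$ of path length at most $P$, for which
$$
\mathbb E\,\mathrm{Reg}\ \ge\ \frac{GDT\,\rho}{480\,\Lambda^{3/2}} .
$$
This remains true if the budget is only required to hold in expectation.

2. **(Achievability.)** There is a budget-feasible learner such that, for all admissible losses and all comparators of path length at most $P$,
$$
\mathbb E\,\mathrm{Reg}\ \le\ C\,d^{7/2}\,GDT\,\rho\,\sqrt{\ln(e/\rho)} .
$$

The lower bound adapts the multi-scale random walk of Dekel et al. [7]. The upper bound is the main contribution. It has three ingredients, which we describe for $D=G=1$.

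First, a learner can switch at random about $1/r$ times between two points at distance $r$, for $O(1)$ movement. This measures the difference of their losses with variance $O(r)$. It therefore measures the slope with variance $O(1/r)$.

Second, we store past estimates in a work function and perturb it by a random linear term. Suppose the perturbed minimizer has spread $r$ in some direction. A slope error in that direction then costs its variance times $r$. The two powers of $r$ cancel, so every scale has the same price.

Third, a nonsmooth convex loss is not described by its slopes, so we need a lower surrogate that also uses curvature. Curvature along a long axis is measured noisily, and that noise must not disturb the short axes. We construct a surrogate with this property. Brouwer's theorem then provides an ellipsoid on which the surrogate pays for the exploration.

For fixed $d$, Theorem 1 gives regret $o(GDT)$ whenever $S/P\to\infty$ and $P=o(DT)$. So the feasibility scale found in [1] survives the loss of gradients. The behavior above that scale changes. For $P\le S\le P^{1/3}(DT)^{2/3}$, the minimax regret $\mathcal V$ satisfies the product law

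$$
\mathcal V^2\,S=\tilde\Theta\big((GDT)^2P\big),
$$

and a larger budget does not improve the rate.

## 4 Consequences and the Role of the Adversary

**Corollary 2 (Movement prices and memory).** Let $D\le P\le DT$, with no hard budget.

1. For $\lambda\ge1$, the minimax value of $\mathbb E[\mathrm{Reg}+\lambda G\,\mathrm{SC}]$ is $\tilde\Theta\big(GDT\min\{1,(\lambda P/(DT))^{1/3}\}\big)$.

2. Let $\kappa\ge1$. Fix costs $c_t:\mathcal K^{\kappa+1}\to[-GD,GD]$ that are $G$-Lipschitz in each argument and for which $f_t(x)=c_t(x,\dots,x)$ is admissible. Suppose the learner pays and observes only $c_t(x_{t-\kappa},\dots,x_t)$, where indices below $1$ are read as $1$. Then some learner achieves
$$
\mathbb E\sum_t\big[c_t(x_{t-\kappa},\dots,x_t)-c_t(u_{t-\kappa},\dots,u_t)\big]=\tilde O\Big(GDT\Big(\frac{\kappa^2P}{DT}\Big)^{1/3}\Big),
$$
and this rate is optimal for fixed $\kappa$.

For constant $\lambda$ and $\kappa$, both rates equal the rate with free movement and no memory.

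An *adaptive* adversary chooses $f_t$ and $u_t$ after seeing $x_1,\dots,x_{t-1}$. The gradient-descent bound of [1] is deterministic, so it holds against such an adversary. Theorem 1 does not extend in this way.

**Theorem 3 (Adaptive adversaries are polynomially harder).** Let $\mathcal K=[-1,1]^2$, $P=D$, and $C\Lambda\le S\le T^{2/3}$. There is an adaptive adversary, with admissible losses and a comparator of path length at most $P$, against which every budget-feasible learner has
$$
\mathbb E\,\mathrm{Reg}\ \ge\ c\,GT\,(\Lambda S)^{-4/9}.
$$

For the same parameters, Theorem 1 gives $O(GT\sqrt{\ln S/S})$ when the losses are fixed in advance.

Earlier work treats bandit feedback, a moving comparator and limited movement two at a time. Bandits with limited movement have been studied against a fixed comparator [7, 8, 9]. Convex bandits with a moving comparator have been studied with free movement [5, 6]. A moving comparator with limited movement has been studied with gradients [1, 21]. To our knowledge, Theorem 1 is the first tight rate when all three are present.

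## References

1. R. Patel. When is tracking affordable? A movement-budget feasibility threshold for dynamic regret. arXiv:2611.02812, 2026.
2. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
3. L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
4. G. Wang, Y. Wan, T. Yang, L. Zhang. Online convex optimization with continuous switching constraint. NeurIPS, 2021.
5. X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.
6. P. Zhao, G. Wang, L. Zhang, Z.-H. Zhou. Bandit convex optimization in non-stationary environments. JMLR, 2021.
7. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
8. J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
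9. T. Koren, R. Livni, Y. Mansour. Multi-armed bandits with metric movement costs. NeurIPS, 2017.
10. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. ICML, 2012.
11. M. Sellke. Chasing convex bodies optimally. SODA, 2020.
12. C. J. Argue, A. Gupta, G. Guruganesh, Z. Tang. Chasing convex bodies with linear competitive ratio. SODA, 2020.
13. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
14. A. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.
15. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.
16. S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. JACM, 2021.
17. H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
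18. A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
19. N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
20. D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.
21. L. Zhang, W. Jiang, S. Lu, T. Yang. Revisiting smoothed online learning. NeurIPS, 2021.
22. A. Jacobsen, E. Esposito, H. Qiu, M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
23. N. Mhaisen, G. Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.

## A The Shuttle Algorithm

In Appendices A, E and G we rescale so that $D=G=1$.

**A scale-aware sign vector.** Let $A$ be positive definite, with eigenvalues $r_1\ge\dots\ge r_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Coordinates are always taken in this basis. Define $s(0)=0$ and, for $z\ne0$,

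$$
\nu_j(z)=\Big(\sum_k\min\{1,r_k/r_j\}\,z_k^2\Big)^{1/2},\qquad
s_j(z)=\frac{z_j}{\sqrt d\,\nu_j(z)} .
$$

Thus $s_j$ depends only weakly on the axes much shorter than axis $j$. Since $|z_j|\le\nu_j(z)\le\|z\|$,

$$
|s_j(z)|\le d^{-1/2},\qquad \|s(z)\|\le1,\qquad \langle s(z),z\rangle\ge\|z\|/\sqrt d. \tag{1}
$$

**Lemma 4 (Exploration ellipsoid).** Let $U$ be a random point of $\mathcal K$ with mean $\mu$, and let $\varepsilon\in(0,1)$. There is a symmetric $A$ with $\varepsilon I\preceq A\preceq I$ such that $Z=A^{-1}(U-\mu)$ satisfies

$$
\tfrac12\,\mathbb E\big[s(Z)Z^\top+Zs(Z)^\top\big]=3I-Q,\qquad 0\preceq Q\preceq3\Pi_0, \tag{2}
$$

where $\Pi_0$ is the orthogonal projector onto $\ker(A-\varepsilon I)$. Moreover $\mathbb E\|Z\|\le3d^{3/2}$, and every point $\mu+A\xi$ with $\|\xi\|\le1$ lies within distance $\varepsilon$ of $\mathcal K$.

**The algorithm.** The parameters are $\varepsilon\in(0,1)$ and an integer $B\ge1/\varepsilon$. Split time into $N=\lceil T/B\rceil$ batches of length $B$. Pad the last batch with zero losses and a constant comparator. Put

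$$
\tau=23\,d^{7/2}/\varepsilon,\qquad L=2\tau\ln\big(2^{d+1}\tau/\varepsilon\big).
$$

Let $v\in\mathbb R^d$ have density $p(v)\propto e^{-\|v\|/\tau}$. Start from the function $W_0=0$ on $\mathcal K$. Batch $n$ proceeds as follows.

1. **Fit.** Let $U_n(v)$ maximize $\langle v,u\rangle-W_{n-1}(u)$ over $u\in\mathcal K$. Apply Lemma 4 to the law of $U_n(v)$ to get $\mu$ and $A$. For $u\in\mathcal K$ write $z=A^{-1}(u-\mu)$ and $s=s(z)$.

2. **Choose two points.** Independently draw a uniform index $i\in\{1,\dots,d\}$ and a uniform unit vector $\theta$. Obtain $\theta'$ by multiplying the $i$-th coordinate of $\theta$ by an independent uniform number in $[-1,1]$. Let $x$ and $x'$ be the projections of $\mu+A\theta$ and $\mu+A\theta'$ onto $\mathcal K$.

3. **Shuttle.** Cut the batch into $m=\lceil1/r_i\rceil\le B$ consecutive blocks of length at most $\lceil B/m\rceil$. Give each block an independent fair sign, and let $\omega_t$ be the sign of the block containing $t$. Play $x$ if $\omega_t=1$ and $x'$ otherwise. Record $Y=\frac2B\sum_t\omega_ty_t$, where the sum is over the batch.

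4. **Update.** Set
$$
\chi(u)=z_i+s_i\sum_{j\le i}\theta_jz_j+z_i\sum_{j<i}\theta_js_j,\qquad
\hat\ell_n(u)=d^2\theta_iY\chi(u)-9d\varepsilon\|z\|,
$$
$$
W_n(u)=\min_{u'\in\mathcal K}\big\{W_{n-1}(u')+\hat\ell_n(u')+L\|u-u'\|\big\}.
$$

All the functions $W_n$ are continuous. The maximizers and the matrix $A$ can be chosen measurably by the standard selection theorem.

The guarantee tolerates slightly wrong feedback, which Corollary 2 will use.

**Proposition 5 (Shuttle guarantee).** Suppose the feedback satisfies $|y_t|\le1$, and that $\sum_t|y_t-f_t(x_t)|\le\varepsilon B/2$ on every batch. Then the algorithm moves at most $2$ inside each batch and at most $1$ between batches. For every comparator of path length at most $P$,

$$
\mathbb E\,\mathrm{Reg}\le C\,d^{9/2}\,\frac{B(1+P)\ln(e/\varepsilon)}{\varepsilon}+C\,d^{5/2}\,\varepsilon NB .
$$

## B Related Work

**Limited movement with gradients.** Wang et al. [4] found the minimax static regret under a distance budget, and Patel [1] posed the dynamic problem. Dynamic regret with priced movement is treated in [21, 22], and with priced switches in [23]. In these models the feedback does not depend on how much the learner moves.

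**Limited movement with bandit feedback.** For finitely many arms, a switching cost leads to regret $T^{2/3}$ [7, 10], and a switching budget leads to $T/\sqrt S$ [8]. Koren et al. [9] handle metric movement costs. The principle of making short moves more often than long ones is theirs. Their bounds are for static regret and depend on covering numbers of the action set.

**Convex bandits.** The one-point gradient estimate is due to Flaxman et al. [15]. Lower surrogates that gain from curvature appear in [16, 17]. Static regret $d^{3/2}\sqrt T$, up to logarithms, was recently obtained in [18]. Path-length bounds with free movement are in [5, 6].

**Other borrowed ideas.** Averaging the linearly perturbed minimizers of a work function is the idea behind Sellke's functional Steiner point [11]; see also [12]. Lemma 9 combines it with a perturbed-leader argument [13, 14], in a local and anisotropic form. Condition (2) is a multi-scale relative of the Lewis position [20]. Theorem 3 takes two ideas from Rajaraman and Han [19]: hiding the signal in a thin valley of unknown direction, and bounding a posterior by its Fisher information.

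The table takes $D=G=1$ and $1\le P\le S\le T$. It omits logarithms and the dependence on $d$ or on the number of arms.

| Work | Feedback | Comparator | Movement | Regret |
|---|---|---|---|---|
| [4] | Gradient | Fixed | Distance $S$ | $\Theta(\sqrt T+T/S)$ |
| [1] | Gradient | Path $P$ | Distance $S$ | $O(\sqrt{PT}+TP/S)$ |
| [8] | Bandit, finite arms | Fixed | $S$ switches | $\Theta(T/\sqrt S)$ |
| [5] | Bandit | Path $P$ | Free | $O(P^{1/3}T^{2/3})$ |
| [5], batched | Bandit | Path $P$ | Distance $S$ | $O(T(P/S)^{1/3})$ |
| **Theorem 1** | Bandit | Path $P$ | Distance $S$ | $\Theta(P^{1/3}T^{2/3}+T\sqrt{P/S})$ |

## C Limitations and Open Problems

**Dimension and logarithms.** The two sides of Theorem 1 differ by $d^{7/2}$ and a polylogarithmic factor. We have not tried to optimize either.

**Computation and tuning.** The algorithm minimizes nonconvex functions and solves a fixed-point problem, so we make no claim of polynomial running time. It also uses the value of $P$.

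**Adaptive adversaries.** Theorem 3 is only a lower bound. We do not know the true exponent, or whether it depends on $d$.

## D Conclusion

With gradients, a budget of order $P/\varepsilon$ suffices for average regret $\varepsilon GD$ over a long horizon [1]. With loss values alone, the required budget is $P/\varepsilon^2$, up to dimension and logarithmic factors, on every convex domain. The extra factor $1/\varepsilon$ is the distance spent on measurement.

## E Proof of Theorem 1

### E.1 Impossibility

We use the budget only through the bound $\mathbb E\,\mathrm{SC}\le S$, and only on instances whose comparator minimizes every loss and has path length at most $P$.

Choose a segment of length $1$ in $\mathcal K$. The orthogonal projection of $\mathcal K$ onto its line is the segment itself, which we identify with $[-\frac12,\frac12]$. Our losses depend only on this coordinate, and our comparators lie on the segment. We write $x_t$ for the coordinate of the action. Its movement is at most $\mathrm{SC}$.

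**The instance.** Put

$$
\varepsilon=\frac{\rho}{30\Lambda^{3/2}},\qquad \varsigma=\frac1{10\Lambda},\qquad
k=\min\Big\{T,\Big\lceil \frac P{2\varepsilon}\Big\rceil\Big\},\qquad n=\lfloor T/k\rfloor .
$$

Use $k$ independent epochs of $n$ rounds. Leftover rounds have zero loss and a constant comparator.

Number the rounds of an epoch $1,\dots,n$. Let $\mathrm{pa}(t)$ be $t$ minus the largest power of two dividing $t$. Following [7], set $Z_0=0$ and $Z_t=Z_{\mathrm{pa}(t)}+\zeta_t$, with independent $\zeta_t\sim N(0,\varsigma^2)$. Draw a fair sign $\sigma$ for the epoch and let

$$
f_t(x)=\tfrac12|x-\sigma\varepsilon|+Z_t,\qquad u_t=\sigma\varepsilon .
$$

The comparator minimizes every loss, and its path length is at most $2\varepsilon(k-1)\le P$.

**Clipping.** Clipping each offset $Z_t$ to $[-\frac12,\frac12]$ makes the losses admissible. Each $Z_t$ is a sum of at most $\Lambda$ increments. So clipping changes anything with probability at most $2Te^{-1/(8\Lambda\varsigma^2)}\le e^{-11\Lambda}$.

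We analyze the unclipped game, in which the learner is shown its observations truncated to $[-1,1]$. In that game $\mathbb E\,\mathrm{SC}\le S+1$. The expected regrets of the two games differ by at most $Te^{-11\Lambda}\le T\varepsilon/16$, where we used $\rho\ge T^{-1/3}$.

**Information in one epoch.** Let $\phi(x)=\frac12(|x-\varepsilon|-|x+\varepsilon|)$. It is $1$-Lipschitz and $|\phi|\le\varepsilon$. For epoch $j$ define

$$
\Xi_j=\mathbb E\sum_{t=1}^n\big(\phi(x_t)-\phi(x_{\mathrm{pa}(t)})\big)^2,\qquad \phi(x_0):=0 .
$$

Consider the joint law of the seed and the untruncated observations up to the end of epoch $j$, under each value of that epoch's sign. Let $\mathrm{TV}_j$ be the total variation distance between the two laws.

Given the past and the sign, $y_t$ is Gaussian with variance $\varsigma^2$. Its two possible means differ by $\phi(x_t)-\phi(x_{\mathrm{pa}(t)})$. By the chain rule, the two relative entropies between the laws sum to $\Xi_j/\varsigma^2$. Pinsker's inequality gives $\mathrm{TV}_j^2\le\Xi_j/(4\varsigma^2)$.

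Each summand of $\Xi_j$ is at most $4\varepsilon^2$. At most $\Lambda$ rounds have $\mathrm{pa}(t)=0$, and each contributes at most $\varepsilon^2$. Every other round contributes at most $2\varepsilon|x_t-x_{\mathrm{pa}(t)}|$. The intervals $(\mathrm{pa}(t),t]$ have at most $\Lambda$ distinct lengths, and those of equal length are disjoint. So each step of the learner is counted at most $\Lambda$ times. Hence

$$
\frac1k\sum_j\Xi_j\le\min\Big\{4\varepsilon^2n,\ \ \Lambda\varepsilon^2+\frac{2\Lambda\varepsilon(S+1)}k\Big\}.
$$

This is at most $\varsigma^2$, by one of three cases.

- If $k=T$, then $n=1$ and $4\varepsilon^2\le\varsigma^2$.
- If $k\ge P/(2\varepsilon)$ and $\rho^3\le P/T$, the first term is at most $8\varepsilon^3T/P\le\varsigma^2$.
- If $k\ge P/(2\varepsilon)$ and $\rho^2\le P/S$, the second term is at most $\Lambda\varepsilon^2(5+4S/P)\le9/(900\Lambda^2)=\varsigma^2$.

The average of $\mathrm{TV}_j$ over the epochs is therefore at most $\frac12$.

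**Summing.** Since $|x-\varepsilon|+|x+\varepsilon|\ge2\varepsilon$, each round of epoch $j$ has expected regret at least $\frac\varepsilon2(1-\mathrm{TV}_j)$. As $kn\ge T/2$, the total is at least $T\varepsilon/8$. After clipping it is at least $T\varepsilon/16$. Some realization of the clipped losses gives at least this much, which proves part 1. $\square$

### E.2 Achievability

We first prove Lemma 4. We then build the surrogate, estimate it, and analyze the work function.

**Proof of Lemma 4.** Let $\mathcal A=\{A=A^\top:\varepsilon I\preceq A\preceq I\}$, and let $M(A)$ denote the left side of (2). For $z\ne0$,

$$
s(z)=d^{-1/2}\beta(A)z,\qquad\text{where } \beta(r)=\langle z,\min\{I,A/r\}z\rangle^{-1/2}
$$

and scalar functions act on a symmetric matrix through its eigenvalues. So $s(z)$ does not depend on the choice of eigenbasis, and it is continuous in $(A,z)$ for $z\neq0$. By dominated convergence, $M$ is continuous on $\mathcal A$.

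Consider the map sending $A$ to the Frobenius projection of $A+M(A)-3I$ onto $\mathcal A$. By Brouwer's theorem it has a fixed point $A$. With $J=M(A)-3I$, this means that $\langle J,A'-A\rangle\le0$ for all $A'\in\mathcal A$.

Write $J=J_+-J_-$ for the decomposition into positive and negative parts. Take $A'$ to be $I$ on the range of $J_+$ and $\varepsilon I$ on its orthogonal complement. This gives

$$
\langle J_+,I-A\rangle+\langle J_-,A-\varepsilon I\rangle\le0 .
$$

Both terms are nonnegative, so both vanish.

Let $a$ be a unit eigenvector of $J$. Its eigenvalue is $\mathbb E[\langle a,s(Z)\rangle\langle a,Z\rangle]-3$.

- If the eigenvalue were positive, then $Aa=a$. So $|\langle a,Z\rangle|=|\langle a,U-\mu\rangle|\le1$, and the eigenvalue would be at most $-2$. Hence $J_+=0$.
- If the eigenvalue is negative, then $Aa=\varepsilon a$. We have $\nu_j(z)=\|z\|$ whenever $r_j=\varepsilon$. So $\langle a,s(Z)\rangle\langle a,Z\rangle\ge0$, and the eigenvalue is at least $-3$.

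This proves (2) with $Q=J_-$. Taking traces and using (1) gives $\mathbb E\|Z\|\le3d^{3/2}$.

For the last claim, let $a$ be any unit vector and put $b=Aa$. Then $\|\Pi_0b\|\le\varepsilon\le\|b\|$ and $\langle b,Z\rangle=\langle a,U-\mu\rangle$. By (1) and (2),

$$
\|b\|\,\mathbb E|\langle a,U-\mu\rangle|\ \ge\ b^\top M(A)b\ \ge\ 3\|b\|\,(\|b\|-\varepsilon).
$$

Since $U-\mu$ has mean zero,

$$
\max_{x\in\mathcal K}\langle a,x-\mu\rangle\ge\tfrac12\mathbb E|\langle a,U-\mu\rangle|\ge\|Aa\|-\varepsilon .
$$

Comparing support functions shows that the ellipsoid lies in the closed $\varepsilon$-neighborhood of $\mathcal K$. $\square$

The next property is the reason for the definition of $s$.

**Lemma 6 (Separation of scales).** The function $z\mapsto s_j(z)z_k$ is Lipschitz for the norm $\|A^{1/2}z\|$, with constant $3/\sqrt{d\min\{r_j,r_k\}}$.

*Proof.* Let $r=\min\{r_j,r_k\}$ and $\|A^{1/2}h\|\le1$. Then $|h_j|\le\nu_j(h)\le r_j^{-1/2}$ and $|h_k|\le r^{-1/2}$. Also $|z_j|\le\nu_j(z)$ and $|z_k|\le\nu_j(z)\sqrt{r_j/r}$. Since $\nu_j$ is a norm, the derivative of $z_jz_k/\nu_j(z)$ in direction $h$, at any $z\ne0$, has absolute value at most

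$$
\frac{|h_j||z_k|}{\nu_j(z)}+\frac{|z_j||h_k|}{\nu_j(z)}+\frac{|z_j||z_k|\,\nu_j(h)}{\nu_j(z)^2}\le\frac3{\sqrt r}.
$$

The function is continuous at $0$, so the claim follows. $\square$

**The surrogate.** Fix batch $n$ and condition on the earlier batches. Let $f$ be the average of the losses in the batch. Extend it to $\mathbb R^d$ by $x\mapsto\min_{x'\in\mathcal K}\{f(x')+\|x-x'\|\}$. The extension is convex and $1$-Lipschitz.

Put $F(z)=f(\mu+Az)$, and let $\xi$ be uniform in the unit ball. Define

$$
g=\mathbb E\,\nabla F(\xi),\qquad H=\mathbb E\big[\xi\,\nabla F(\xi)^\top\big],\qquad
\psi(u)=\langle g,z\rangle+s^\top Hz .
$$

We use the following form of the divergence theorem, obtained by integrating along chords. If $\Psi$ is continuous on the ball and uniformly Lipschitz along chords parallel to $e_j$, then

$$
\mathbb E\,\partial_j\Psi(\xi)=d\,\mathbb E[\theta_j\Psi(\theta)]. \tag{3}
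$$

Taking $\Psi=\xi_kF$ gives $H=d\,\mathbb E[F(\theta)\theta\theta^\top]-\mathbb E[F(\xi)]\,I$. In particular,

$$
H=H^\top,\qquad \operatorname{tr}H=d\,\big(\mathbb EF(\theta)-\mathbb EF(\xi)\big). \tag{4}
$$

**Lemma 7 (Regret passes to the surrogate).** For every $u\in\mathcal K$,
$$
\mathbb EF(\theta)-f(u)\le\mathbb E_v\,\psi(U_n)-\psi(u)+3d\varepsilon .
$$

*Proof.* Let $b(\xi)=F(0)-F(\xi)+\langle\nabla F(\xi),\xi\rangle$. By convexity, $b\ge0$ and

$$
f(u)=F(z)\ge F(0)-b(\xi)+\langle\nabla F(\xi),z\rangle .
$$

Multiply by the weight $1+\langle s,\xi\rangle$, which lies in $[0,2]$ and has mean $1$. Taking expectations gives $f(u)\ge F(0)-2\,\mathbb Eb+\psi(u)$.

Now $\mathbb Eb=F(0)-\mathbb EF(\xi)+\operatorname{tr}H$, and $F(0)\le\mathbb EF(\xi)$ by Jensen's inequality. Together with $b\ge0$, these also show that $\operatorname{tr}H\ge0$. Using (4),

$$
f(u)\ \ge\ \mathbb EF(\xi)-2\operatorname{tr}H+\psi(u)\ \ge\ \mathbb EF(\theta)-3\operatorname{tr}H+\psi(u).
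$$

Since $\mathbb EZ=0$ and $H$ is symmetric, (2) gives $\mathbb E_v\psi(U_n)=3\operatorname{tr}H-\langle H,Q\rangle$. For a unit vector $a$ with $Aa=\varepsilon a$ we have $|\langle a,\nabla F\rangle|\le\varepsilon$, and hence $a^\top Ha\le\varepsilon$. Therefore $\langle H,Q\rangle\le3d\varepsilon$, which completes the proof. $\square$

**Lemma 8 (The estimate).** Let $\mathbb E_n$ denote expectation given the earlier batches. For all $u\in\mathcal K$,

$$
\psi(u)-18d\varepsilon\|z\|\le\mathbb E_n\hat\ell_n(u)\le\psi(u).
$$

Moreover $|\hat\ell_n(u)-\hat\ell_n(u')|\le\Gamma_n\|A^{-1/2}(u-u')\|$ for all $u,u'$, where

$$
\Gamma_n\le23d^2/\sqrt\varepsilon\quad\text{always},\qquad \mathbb E_n\Gamma_n^2\le Cd^3 .
$$

*Proof.* **The measurement.** Condition on $i,\theta,\theta'$. Projection is $1$-Lipschitz, so $\|x-x'\|\le2r_i$. With exact feedback, $Y$ would equal

$$
f(x)-f(x')+\frac1B\sum_t\omega_t\big(f_t(x)+f_t(x')\big).
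$$

The losses are fixed in advance. So the last term has mean zero and variance at most $4\lceil B/m\rceil/B\le8r_i$. Feedback errors change $Y$ by at most $\varepsilon\le\sqrt{r_i}$. By Lemma 4, $f(x)$ and $f(x')$ are within $\varepsilon$ of $F(\theta)$ and $F(\theta')$. Hence $|Y|\le2$ and

$$
\big|\mathbb E_n[Y\mid i,\theta,\theta']-F(\theta)+F(\theta')\big|\le3\varepsilon,\qquad
\mathbb E_n[Y^2\mid i,\theta,\theta']\le(\sqrt{12}+1)^2r_i\le20r_i. \tag{5}
$$

**The mean.** Fix $i$. Let $\bar F(\xi)$ be the average of $F$ over the chord through $\xi$ parallel to $e_i$. Then $\mathbb E[F(\theta')\mid\theta]=\bar F(\theta)$, $\partial_i\bar F=0$, and $\mathbb E\bar F(\xi)=\mathbb EF(\xi)$. Applying (3) to $F-\bar F$ and to $\xi_j(F-\bar F)$ gives, for every $j$,

$$
d\,\mathbb E\big[\theta_i(F(\theta)-F(\theta'))\big]=g_i,\qquad
d\,\mathbb E\big[\theta_i\theta_j(F(\theta)-F(\theta'))\big]=H_{ij}.
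$$

Now average over $i$ and use the symmetry of $H$. This shows that $d^2\theta_i(F(\theta)-F(\theta'))\chi(u)$ has mean $\psi(u)$.

By (1), $|\chi(u)|\le2|z_i|+\|z\|/\sqrt d$. By Cauchy–Schwarz, the average of $|\theta_i\chi(u)|$ over $i$ is at most $3\|z\|/d$. So by (5), replacing $F(\theta)-F(\theta')$ with $Y$ changes the mean by at most $9d\varepsilon\|z\|$. This proves the first claim.

**The Lipschitz constant.** In the variable $z$, the norm $\|A^{-1/2}(u-u')\|$ is the norm of Lemma 6. Every product $s_iz_j$ or $s_jz_i$ in $\chi$ has $j\le i$, so it is $3/\sqrt{dr_i}$-Lipschitz. The absolute values of their coefficients sum to at most $2\sqrt d$. The term $z_i$ is $r_i^{-1/2}$-Lipschitz, and $\|z\|$ is $\varepsilon^{-1/2}$-Lipschitz. We may therefore take

$$
\Gamma_n=7d^2|\theta_iY|/\sqrt{r_i}+9d\sqrt\varepsilon .
$$

Both bounds follow from $|Y|\le2$, $r_i\ge\varepsilon$, (5), and $\mathbb E\theta_i^2=1/d$. $\square$

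The functions $\hat\ell_n$ need not be convex. The next lemma does not require them to be.

**Lemma 9 (The work function tracks).** On every run of the algorithm, and for all $w_1,\dots,w_N\in\mathcal K$ of path length at most $P$,

$$
\sum_{n=1}^N\big[\mathbb E_v\hat\ell_n(U_n)-\hat\ell_n(w_n)\big]\le L(1+P)+N\varepsilon+\frac{12d^3}\tau\sum_{n=1}^N\Gamma_n^2 .
$$

*Proof.* For continuous $W$ on $\mathcal K$, let $W^*(v)=\max_{u\in\mathcal K}\{\langle v,u\rangle-W(u)\}$ and $\Phi(W)=\mathbb E_vW^*(v)$.

**Adding a loss.** Write $W=W_{n-1}$, $U=U_n$, and $h_j=\Gamma_n\sqrt{d/r_j}\,e_j$. By Lemma 8, $\|h_j\|\le\tau$ and

$$
|\hat\ell_n(u)-\hat\ell_n(u')|\le\max_j|\langle h_j,u-u'\rangle| .
$$

Apply this with $u'=U(v)$ inside the maximum that defines $(W+\hat\ell_n)^*(v)$. We get

$$
(W+\hat\ell_n)^*(v)\le W^*(v)-\hat\ell_n(U(v))+\max_{h\in\{\pm h_1,\dots,\pm h_d\}}\mathcal D_h(v),
$$

where $\mathcal D_h(v)=W^*(v+h)-W^*(v)-\langle h,U(v)\rangle$.

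Since $U(v)$ is a subgradient of $W^*$ at $v$,

$$
0\le\mathcal D_h(v)\le\langle h,U(v+h)-U(v)\rangle .
$$

For $\|h\|\le\tau$ we have $|p(v-h)/p(v)-1|\le2\|h\|/\tau$. So for $h=\pm h_j$, a change of variables gives

$$
\mathbb E_v\mathcal D_h\le\mathbb E_v\Big[\langle h,U(v)-\mu\rangle\Big(\frac{p(v-h)}{p(v)}-1\Big)\Big]
\le\frac{2\|h_j\|^2r_j}\tau\,\mathbb E|Z_j|=\frac{2d\,\Gamma_n^2}\tau\,\mathbb E|Z_j| .
$$

Bound the maximum over $h$ by the sum, and use $\sum_j\mathbb E|Z_j|\le3d^2$ from Lemma 4. This yields

$$
\Phi(W_{n-1}+\hat\ell_n)\le\Phi(W_{n-1})-\mathbb E_v\hat\ell_n(U_n)+12d^3\Gamma_n^2/\tau. \tag{6}
$$

**Letting the comparator move.** Since $\mathcal K$ has diameter $1$, the definition of $W_n$ gives

$$
W_n^*(v)\le(W_{n-1}+\hat\ell_n)^*(v)+(\|v\|-L)_+ .
$$

The variable $\|v\|/\tau$ has the $\mathrm{Gamma}(d,1)$ law, so $\mathbb Ee^{\|v\|/(2\tau)}=2^d$. Hence $\mathbb E(\|v\|-L)_+\le2^{d+1}\tau e^{-L/(2\tau)}=\varepsilon$, and

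$$
\Phi(W_n)\le\Phi(W_{n-1}+\hat\ell_n)+\varepsilon. \tag{7}
$$

**Telescoping.** Since $\mathbb Ev=0$, we have $\Phi(W_0)\le\mathbb E\|v\|=d\tau\le L$ and $\Phi(W_N)\ge-W_N(w_N)$. Each $W_n$ is $L$-Lipschitz and satisfies $W_n\le W_{n-1}+\hat\ell_n$. By induction, $W_N(w_N)\le\sum_n\hat\ell_n(w_n)+LP$. Summing (6) and (7) over $n$ finishes the proof. $\square$

**Proof of Proposition 5.** Inside a batch the learner makes at most $m-1\le1/r_i$ moves, each of length at most $2r_i$. Between batches it moves at most the diameter.

Let $w_n$ be the comparator's position in the first round of batch $n$. The sequence $(w_n)$ has path length at most $P$. Using it in place of $(u_t)$ changes the comparator's total loss by at most $BP$.

By convexity, the average of $F$ over a chord is at most the average of its two endpoint values. So $\mathbb EF(\theta')\le\mathbb EF(\theta)$. The learner's expected average loss in batch $n$ is therefore at most $\mathbb EF(\theta)+\varepsilon$. By Lemmas 7 and 8 and the bound $\mathbb E\|Z\|\le3d^{3/2}$, it exceeds $f(w_n)$ by at most

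$$
\mathbb E_n\big[\mathbb E_v\hat\ell_n(U_n)-\hat\ell_n(w_n)\big]+58\,d^{5/2}\varepsilon .
$$

Sum over $n$, apply Lemma 9, and multiply by $B$:

$$
\mathbb E\,\mathrm{Reg}\le BP+BL(1+P)+NB\big(59\,d^{5/2}\varepsilon+Cd^6/\tau\big).
$$

Finally, $d^6/\tau\le d^{5/2}\varepsilon$ and $L\le Cd^{9/2}\ln(e/\varepsilon)/\varepsilon$. $\square$

**Choosing the parameters.** Let $\varepsilon=d\rho\sqrt{\ln(e/\rho)}$. If $\varepsilon\ge\frac12$, standing still has regret at most $T\le2\varepsilon T$, which suffices.

Otherwise $\rho<\frac12$, so $P\le\rho^3T$, $P\le\rho^2S$ and $S\ge4$. Take $B=\lceil\max\{1/\varepsilon,\,6T/S\}\rceil$. Then $N\le S/6+1$, and

$$
\mathrm{SC}\le3N-1\le S/2+2\le S .
$$

Also $NB\le T+B\le4T$ and $BP\le12\rho^2T$. Since $P\ge1$ and $\varepsilon\ge\rho$, Proposition 5 gives

$$
\mathbb E\,\mathrm{Reg}\le Cd^{9/2}\frac{\rho^2T\ln(e/\rho)}\varepsilon+Cd^{5/2}\varepsilon T\le Cd^{7/2}\,T\rho\sqrt{\ln(e/\rho)} .
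$$

This proves part 2. $\square$

## F Proof of Theorem 3

The comparator sits at one end of a thin valley, and only the valley floor reveals which end. The adversary penalizes resting anywhere except at the posterior mean. The learner can then measure the direction of the valley only by long excursions, and that direction is cheap for the comparator to change.

By scaling we may take $G=3$. Here $D=2\sqrt2$. Set

$$
\varsigma^2=\frac1{4\Lambda},\qquad \delta=\Big(\frac{\varsigma^2}{8S}\Big)^{1/3},\qquad
b=\frac{\varsigma^2}{\delta^2}=8\delta S,\qquad \varepsilon=c_1\delta^{4/3}.
$$

The small constant $c_1$ is fixed below. The constant $C$ in the theorem is then taken so large that $3\le b\le S$, $\varepsilon\le\frac18$, and $8\delta^2/\varepsilon\le\frac14$.

**Hidden variables.** Draw a fair sign $\sigma$. Independently draw slopes $a_1,a_2,\dots$ with density $\pi_0(a)=\delta^{-1}\cos^2(\pi a/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$.

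Let $q_t=\|x_t-x_{t-1}\|$, with $q_1=0$. Round $t$ belongs to *stage* $j(t)=1+\lfloor b^{-1}\sum_{t'<t}q_{t'}\rfloor$. There are at most $1+S/b\le2S/b$ stages, and $\sum_tq_t\le b+3\le2b$ within each.

Let $\mathcal F_t$ be generated by the learner's seed and $y_1,\dots,y_t$, and put $m_t=\mathbb E[\sigma\mid\mathcal F_{t-1}]$. The likelihood of the hidden variables depends only on past actions and observations. So the adversary can compute $m_t$ without knowing the seed.

Define a lazy copy of $m_t$ as follows. Set $\tilde m_1=0$. Set $\tilde m_t=m_t$ if $|m_t-\tilde m_{t-1}|>\varepsilon/(8\delta)$, and $\tilde m_t=\tilde m_{t-1}$ otherwise. Call a round $t\ge2$ *live* if

$$
\max_{t'\le t}|m_{t'}|\le\tfrac12\qquad\text{and}\qquad \delta\sum_{t'=2}^t|\tilde m_{t'}-\tilde m_{t'-1}|\le1 .
$$

**The comparator.** In round $1$ and in live rounds, let $u_t=(\sigma,\ a_{j(t)}(\sigma-\tilde m_t))$. In other rounds it stays put. Its path length is at most $4\delta S/b+1=\frac32\le D$.

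**The losses.** In rounds that are not live, $f_t=0$. In a live round, write $x=(x^{(1)},x^{(2)})$ and $w(x)=x^{(1)}-m_t$.

- If $|w(x_{t-1})|>\varepsilon$, the round is a *tilt* round, with $f_t(x)=\operatorname{sign}(w(x_{t-1}))\,w(x)$.
- Otherwise it is a *valley* round. Let
$$
g_{\sigma,a}(x)=\sqrt{\big(x^{(2)}-a\,w(x)\big)^2+\varepsilon^2\big(3-\sigma w(x)\big)^2}.
$$
Set $f_t(x)=g_{\sigma,a_{j(t)}}(x)-g_{\sigma,a_{j(t)}}(x_{t-1})+Z_t$, with a fresh $Z_t\sim N(0,\varsigma^2)$.

The function $g_{\sigma,a}$ is the norm of a $2$-Lipschitz affine map, and $g_{\sigma,a}\ge\varepsilon$ on $\mathcal K$. Clipping $Z_t$ to $[-1,1]$, with all other formulas unchanged, makes the losses admissible. It alters the game with probability at most $2Te^{-2\Lambda}\le1/T$, so it changes the expected regret by $O(1)$.

We analyze the unclipped game and show the learner its observations truncated to $[-GD,GD]$. Every such sequence of observations arises from admissible constant losses. So the budget holds surely in both games.

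**Regret in live rounds.** In a tilt round, $f_t(x_t)\ge\varepsilon-q_t$ and $\mathbb E[f_t(u_t)\mid\mathcal F_{t-1}]=0$. In a valley round, with $g=g_{\sigma,a_{j(t)}}$,

$$
g(x_t)\ge\varepsilon(3-\varepsilon)-2q_t,\qquad g(u_t)\le\frac\varepsilon8+\frac{5\varepsilon}2 .
$$

In both cases the conditional expected regret is at least $\varepsilon/4-2q_t$. Hence

$$
\mathbb E\,\mathrm{Reg}\ge\frac\varepsilon4(T-1)\Pr[\text{round }T\text{ is live}]-2S. \tag{8}
$$

**What one move reveals.** Only valley rounds carry information. In such a round, $y_t=\Delta_t(\sigma,a_{j(t)})+Z_t$, where $\Delta_t(\sigma,a)=g_{\sigma,a}(x_t)-g_{\sigma,a}(x_{t-1})$. Let $E_t(a)=(\Delta_t(1,a)-\Delta_t(-1,a))^2$. We claim that

$$
|\partial_a\Delta_t|\le5q_t,\qquad \int_{-\delta}^\delta E_t(a)\,da\le C\varepsilon^3q_t. \tag{9}
$$

For the first bound, write $\partial_ag_{\sigma,a}=-w\,\eta$, where $\eta=(x^{(2)}-aw)/g_{\sigma,a}$. The function $\eta$ is bounded by $1$ and is $(4/\varepsilon)$-Lipschitz in $x$. The bound follows because $|w(x_{t-1})|\le\varepsilon$.

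For the second bound, let

$$
\gamma=g_{-1,a}-g_{1,a}=\frac{12\varepsilon^2w}{g_{1,a}+g_{-1,a}},
$$

so that $E_t=(\gamma(x_t)-\gamma(x_{t-1}))^2$. The denominator is $4$-Lipschitz and at least $2\varepsilon$. Using $|w(x_{t-1})|\le\varepsilon$ again, we get $|\gamma(x_t)-\gamma(x_{t-1})|\le18\varepsilon q_t$. This settles the case $q_t\le\varepsilon$.

If $q_t>\varepsilon$, then $\gamma(x_{t-1})^2\le36\varepsilon^4\le36\varepsilon^3q_t$. With $w=w(x_t)$ we also have $|w|\le2q_t$, and

$$
\int_{\mathbb R}\gamma(x_t)^2\,da\le\int_{\mathbb R}\frac{36\varepsilon^4w^2\,da}{\varepsilon^2+(x_t^{(2)}-aw)^2}=36\pi\varepsilon^3|w| .
$$

This proves (9).

**The slope stays uncertain.** Fix a stage $j$. Sums in this paragraph run over its valley rounds. Condition on $\mathcal F_T$, on $\sigma$, and on the other slopes. Then the functions $\Delta_t$ and $E_t$ are determined, and $a_j$ has density

$$
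\pi_j(a)\propto\pi_0(a)\exp\Big(-\frac1{2\varsigma^2}\sum_t\big(y_t-\Delta_t(\sigma,a)\big)^2\Big).
$$

This density vanishes at $\pm\delta$, so $\sup\pi_j\le\int|\pi_j'|$. That integral is the conditional mean of $|(\ln\pi_j)'(a_j)|$. Therefore

$$
\mathbb E\sup\pi_j\le\mathbb E\Big|\frac{\pi_0'(a_j)}{\pi_0(a_j)}+\frac1{\varsigma^2}\sum_tZ_t\,\partial_a\Delta_t(\sigma,a_j)\Big|
\le\frac\pi\delta+\frac5\varsigma\Big(\mathbb E\sum_tq_t^2\Big)^{1/2}\le\frac C\delta .
$$

Here we used that the sum is a martingale, the first bound in (9), and $\sum_tq_t^2\le6b$. The second bound in (9) now gives $\mathbb E\sum_tE_t(a_j)\le C\varepsilon^3b/\delta$.

**The sign stays uncertain.** The sign is independent of the slopes and the seed. So conditioning on them can only increase its mutual information with the observations. Pinsker's inequality and the chain rule, summed over all stages, give

$$
\mathbb E\,m_{T+1}^2\le2I(\sigma;\mathcal F_T)\le\frac1{\varsigma^2}\,\mathbb E\sum_{t\text{ valley}}E_t(a_{j(t)})\le\frac{C\varepsilon^3S}{\delta\varsigma^2}\le Cc_1^3 .
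$$

Fix $c_1$ so that this is at most $\frac1{16}$. By Doob's inequality, $\max_t|m_t|>\frac12$ with probability at most $\frac14$.

The jumps of $\tilde m$ are increments of the martingale $m$ between stopping times. So the sum of their squares has mean at most $1$. Each jump exceeds $\varepsilon/(8\delta)$, and hence

$$
\mathbb E\Big[\delta\sum_t|\tilde m_t-\tilde m_{t-1}|\Big]\le8\delta^2/\varepsilon\le\tfrac14 .
$$

By Markov's inequality and a union bound, round $T$ is live with probability at least $\frac12$.

Now (8) gives $\mathbb E\,\mathrm{Reg}\ge\varepsilon(T-1)/8-2S$, where $\varepsilon=c_1(32\Lambda S)^{-4/9}$. Since $S\le T^{2/3}$, the ratio $S/(\varepsilon T)$ is $O(\Lambda^{4/9}T^{-1/27})$. The hypothesis $C\Lambda\le T^{2/3}$ makes $T$ large, so the first term dominates both $2S$ and the clipping error. $\square$

## G Extensions: Proof of Corollary 2

**Movement prices.** If $\lambda P\ge T$, stand still. Otherwise apply Theorem 1 with $S=P^{1/3}(T/\lambda)^{2/3}$. Both $T\rho$ and $\lambda S$ then equal $(\lambda P)^{1/3}T^{2/3}$.

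Conversely, suppose a learner guarantees $\mathbb E[\mathrm{Reg}+\lambda\,\mathrm{SC}]\le V$. When the comparator minimizes every loss, $\mathrm{Reg}\ge0$, and so $\mathbb E\,\mathrm{SC}\le V/\lambda$. This is all that Appendix E.1 needs. It gives

$$
V\ge c\Lambda^{-3/2}\,T\min\big\{1,\sqrt{\lambda P/V}\big\},
$$

and solving for $V$ proves the lower bound.

**Memory.** Let $\varepsilon=(\kappa^2P/T)^{1/3}$. We may assume $\varepsilon<1$, since the regret never exceeds $2T$. Run the algorithm with $B=\lceil12\kappa^2/\varepsilon\rceil$ on the feedback $y_t=c_t(x_{t-\kappa},\dots,x_t)$. For any sequence of actions,

$$
|c_t(x_{t-\kappa},\dots,x_t)-f_t(x_t)|\le\kappa\sum_{k=0}^{\kappa-1}\|x_{t-k}-x_{t-k-1}\|. \tag{10}
$$

Any $B$ consecutive steps of the algorithm have total length at most $6$. So the feedback error in a batch is at most $6\kappa^2\le\varepsilon B/2$, and Proposition 5 applies.

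Now use (10) for both the learner and the comparator. The regret with memory exceeds $\mathrm{Reg}$ by at most $\kappa^2(3N+P)$. Since $B\le13\kappa^2/\varepsilon$ and $NB\le14T$, the total is $\tilde O(\varepsilon T)$.

Losses without memory are a special case. So Theorem 1 with $S=T$ gives the matching lower bound for fixed $\kappa$. $\square$
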